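# Agent-Knowledge Logic for Agents Who Know Their Friends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agent-knowledge logic, introduced by Nishimura (2024), describes knowledge and friendship using names for both agents and worlds. Its models allow an agent to be unsure who her own friends are. We study the models in which every agent knows her friends, knowledge is given by equivalence relations, and friendship is symmetric and irreflexive. Satisfiability over these models is undecidable with two agent nominals and one world nominal. Both numbers are optimal: the problem is decidable with one agent nominal and any number of world nominals, and also without world nominals. Among the fragments given by bounding the numbers of nominals, the finite model property holds exactly when one kind of nominal is absent. With unlimited nominals of either single kind, satisfiability is NEXPTIME-complete.

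## 1 Introduction

Logics of social networks evaluate a formula at a pair consisting of an agent and a possible world. The basic example is the Facebook logic of Seligman, Liu and Girard [16, 17]. Axiomatizations were given by Sano [15] and by Balbiani and Fernández González [1], and Fernández González [6] obtained completeness and decidability results for dynamic extensions. These languages name agents but not worlds.

Nishimura's *agent-knowledge logic* [13] names both. Following the logic of the hide and seek game [11], it also separates properties of agents from properties of worlds. Nishimura gives a tableau calculus, derives decidability from it, and remarks that little use has been found for agent properties and world nominals.

Consider the sentence "If Beth is my friend, then I know that she is." It can be written as
$$\Diamond_A b\to\Box_K\Diamond_A b .$$
This formula is not valid in agent-knowledge logic, although a user of an actual network can read her own friend list. It is therefore natural to require that an agent has the same friends in all the worlds she considers possible. We call this condition KYF, for "know your friends." Neither the condition nor the abbreviation is ours. We recall both from the literature on Facebook logic, and Baltag et al. [2] study related assumptions about how far agents see into a network, for a fixed finite set of agents.

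Is agent-knowledge logic still decidable when agents know their friends? We have not found this question in the literature. We answer it under the usual assumptions of Facebook logic on knowledge and friendship, which by themselves leave the logic decidable (Proposition 3.3). The answer depends on the supply of names as follows, where FMP is the finite model property.

| Agent nominals | No world nominal | At least one world nominal |
|---|---|---|
| none | FMP, in NEXPTIME | FMP, NEXPTIME-complete |
| one | FMP, in NEXPTIME | no FMP, decidable |
| at least two | FMP, NEXPTIME-complete | no FMP, **undecidable** |

No operator is added to the language. A world nominal lets us force a chain of agents to keep their friendships across many worlds, and the friend lists of two named agents then pass unboundedly much information from world to world. With only one named agent, an infinite model can still be assembled from finitely many kinds of pieces, whose existence is decidable by Rabin's theorem.

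Several tools are borrowed. Simulating a universal operator by a nominal is the spy-point technique of Blackburn and Seligman [4]. The increasing-sets formula in Section 3, the multiplication of worlds in Section 5, and the use of tilings follow familiar arguments for products of modal logics [7, 12]. The binary-tree formula in Section 6 is the standard one [10].

Section 2 fixes notation and quotes the results we need. Section 3 introduces the models and states the main theorem. Section 4 proves undecidability, Section 5 treats one agent nominal, and Section 6 treats a single kind of nominal. Section 7 lists the remaining questions.

## 2 Preliminary

### 2.1 Agent-Knowledge Logic

The next two definitions are those of [13], with diamonds as primitives.

**Definition 2.1.** Take disjoint countably infinite sets $\mathbf{Prop}_A,\mathbf{Prop}_K,\mathbf{Nom}_A,\mathbf{Nom}_K$, with typical elements $p_A,p_K,a,k$. Formulas are given by
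$$\varphi::=p_A\mid p_K\mid a\mid k\mid\neg\varphi\mid\varphi\land\varphi\mid\Diamond_A\varphi\mid\Diamond_K\varphi\mid @_a\varphi\mid @_k\varphi .$$
The boxes $\Box_A$ ("all my friends") and $\Box_K$ ("I know") are the duals of the diamonds.

**Definition 2.2.** An *AK model* consists of non-empty sets $W_A$ of agents and $W_K$ of worlds, a relation $R_y$ on $W_A$ for each world $y$, a relation $S_x$ on $W_K$ for each agent $x$, and a valuation $V$. The valuation provides $V(p_A)\subseteq W_A$, $V(p_K)\subseteq W_K$, $a^V\in W_A$ and $k^V\in W_K$. The non-Boolean truth conditions are:
$$\begin{aligned}
(x,y)\models p_A&\iff x\in V(p_A), & (x,y)\models p_K&\iff y\in V(p_K),\\
(x,y)\models a&\iff x=a^V, & (x,y)\models k&\iff y=k^V,\\
(x,y)\models @_a\varphi&\iff(a^V,y)\models\varphi, & (x,y)\models @_k\varphi&\iff(x,k^V)\models\varphi,
\end{aligned}$$
$$\begin{aligned}
(x,y)\models\Diamond_A\varphi&\iff(x',y)\models\varphi\text{ for some }x'\in R_y(x),\\
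(x,y)\models\Diamond_K\varphi&\iff(x,y')\models\varphi\text{ for some }y'\in S_x(y).
\end{aligned}$$

We often write $a,k$ for $a^V,k^V$. For $m,n\in\mathbb N\cup\{\omega\}$, let $\mathcal L(m,n)$ be the set of formulas with at most $m$ distinct agent nominals and at most $n$ distinct world nominals. Subscripts of $@$ count as occurrences.

**Definition 2.3.** A finite set $\Sigma$ of formulas is *closed* if it contains all subformulas and all nominals of its members. A *type* is a subset of $\Sigma$ that respects $\neg$ and $\land$. Types $t,t'$ are *compatible* if, for all $\Diamond_A\psi\in\Sigma$,
$$\psi\in t'\Rightarrow\Diamond_A\psi\in t\qquad\text{and}\qquad\psi\in t\Rightarrow\Diamond_A\psi\in t'.$$
In a model, $\operatorname{tp}(x,y)$ is the set of members of $\Sigma$ true at $(x,y)$.

Conditions on types always concern only formulas in $\Sigma$. When we construct a model, irrelevant symbols are interpreted arbitrarily.

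### 2.2 Tilings and Decidable Theories

A *tiling system* is a triple $\mathcal T=(T,\mathit{Hor},\mathit{Ver})$ with $T$ finite and $\mathit{Hor},\mathit{Ver}\subseteq T^2$. Let $I$ be $\mathbb N$, $\mathbb Z$ or $\mathbb Z/r\mathbb Z$. A *tiling of $I^2$* is a map $\tau:I^2\to T$ such that, for all $i,j$,
$$(\tau(i,j),\tau(i+1,j))\in\mathit{Hor},\qquad(\tau(i,j),\tau(i,j+1))\in\mathit{Ver}.$$
When $I=\mathbb Z/r\mathbb Z$, we call $I^2$ the *torus* of side $r$. By compactness, $\mathcal T$ tiles $\mathbb N^2$ iff it tiles $\mathbb Z^2$. We use the following results.

- **(F1)** Whether $\mathcal T$ tiles $\mathbb Z^2$ is $\Pi^0_1$-complete [3].
- **(F2)** The systems that tile some torus are recursively inseparable from those that do not tile $\mathbb Z^2$ [9].
- **(F3)** Given $\mathcal T$ and tiles $d_0,\dots,d_{\ell-1}$, it is NEXPTIME-hard to decide whether the torus of side $2^\ell$ has a tiling with $\tau(i,0)=d_i$ for all $i<\ell$ [5, Section 6.1].
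- **(F4)** The monadic second-order (MSO) theory of the tree $\omega^{<\omega}$ with its parent relation is decidable [14].
- **(F5)** Satisfiability in two-variable first-order logic with counting quantifiers is decidable [8].

## 3 Knowing One's Friends

### 3.1 KYF Model

**Definition 3.1.** An AK model is *social* if every $S_x$ is an equivalence relation and every $R_y$ is symmetric and irreflexive. A *KYF model* is a social model in which
$$yS_xy'\ \text{ implies }\ R_y(x)=R_{y'}(x).$$

Equivalently, for any agents $x,x'$, the set $\{y\mid xR_yx'\}$ is both a union of $S_x$-classes and a union of $S_{x'}$-classes.

**Theorem 3.2.** Let $m,n\in\mathbb N\cup\{\omega\}$, and interpret $\mathcal L(m,n)$ over KYF models.

1. If $m\ge2$ and $n\ge1$, satisfiability is $\Pi^0_1$-complete, and the formulas valid in all finite KYF models are not recursively enumerable.
2. If $m=1$ and $n\ge1$, satisfiability is decidable, but the finite model property fails.
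3. If $m=0$ or $n=0$, every satisfiable $\varphi$ has a model of size $2^{O(|\varphi|^3)}$, and satisfiability is in NEXPTIME. It is NEXPTIME-complete if, in addition, $m\ge2$ or $n\ge1$.

Part 1 follows from Theorem 4.1, part 2 from Proposition 3.5 and Theorem 5.1, and part 3 from Theorem 6.1. First we check that the KYF condition is responsible for the undecidability.

**Proposition 3.3.** Satisfiability of $\mathcal L(\omega,\omega)$ over social models is decidable.

*Proof.* Fix a closed $\Sigma\ni\varphi$. Consider assignments of types $t(x,y)$ to the pairs of a product $W_A\times W_K$ such that $\varphi$ lies in some type, the truth conditions for atoms and $@$ hold under some valuation, and:

- $\Diamond_K\psi\in t(x,y)$ iff $\psi$ lies in some $t(x,y')$ having the same $\Diamond_K$-formulas as $t(x,y)$;
- if $\Diamond_A\psi\in t(x,y)$, then $\psi$ lies in some $t(x',y)$ compatible with $t(x,y)$, where $x'\ne x$.

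A social model of $\varphi$ gives such an assignment. Conversely, let $S_x$ relate the worlds at which $x$ has the same $\Diamond_K$-formulas, and let $R_y$ relate distinct agents with compatible types at $y$. Induction on formulas gives $\operatorname{tp}=t$.

With a binary predicate for each type, the conditions can be written with two variables. The requirement $x'\neq x$ matters only when the two types are equal, and is then expressed by $\exists^{\ge2}$. Apply (F5). ∎

### 3.2 Examples

The formula $\Diamond_Kk\land\Diamond_Ap_A\to @_k\Diamond_Ap_A$ is valid in KYF models, because an agent who considers $k$ possible has the friends she has at $k$. This lets us keep a whole chain of friendships fixed.

Take $c_0,c_1,c_2\in\mathbf{Prop}_A$, read their indices modulo 3, and put $c=c_0\lor c_1\lor c_2$. For any formula $\chi$, define
$$\mathit{next}=\bigwedge_{i<3}\big(c_i\to\Diamond_A(c_{i+1}\land\Diamond_Aa)\big),$$
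$$\mathsf G(\chi)=@_k@_a\big(\Diamond_Ac_0\land\Box_A(c\to\Box_K(\mathit{next}\land\chi))\big).$$

**Lemma 3.4.** If $\mathsf G(\chi)$ holds in a KYF model, there are agents $z_i\in V(c_i)$, for $i\in\mathbb N$, such that for every $y\in S_{z_i}(k)$,
$$z_iR_ya,\qquad z_iR_yz_{i+1},\qquad(z_i,y)\models\chi.$$

*Proof.* At the world $k$, the agent $a$ has a friend $z_0\in V(c_0)$. If $z_i\in V(c_i)$ is a friend of $a$ at $k$, then $\mathit{next}\land\chi$ holds of $z_i$ throughout $S_{z_i}(k)$. At $k$ itself, $\mathit{next}$ gives a common friend $z_{i+1}\in V(c_{i+1})$ of $z_i$ and $a$. By KYF, the friendships of $z_i$ persist throughout $S_{z_i}(k)$. ∎

**Proposition 3.5.** Some formula of $\mathcal L(1,1)$ has a KYF model, and all its KYF models have infinitely many agents and infinitely many worlds.

*Proof.* Take a new $f\in\mathbf{Prop}_A$, and put $\theta=\Diamond_A(f\land\Diamond_Aa)$ and $\theta_i=\Box_A(c_{i+1}\to\theta)$. The formula is $\mathsf G(\chi)$, where
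$$\chi=\Box_A(c\to\Diamond_Kk)\land\bigwedge_{i<3}\Big(c_i\to\big((\theta\to\theta_i)\land\Diamond_K(\neg\theta\land\theta_i)\big)\Big).$$
Take the agents $z_i$ of Lemma 3.4. They are such that $z_i$ and $z_{i+1}$ are friends throughout both $S_{z_i}(k)$ and $S_{z_{i+1}}(k)$. By the first conjunct, each of these classes contains the other, so all $S_{z_i}(k)$ equal one set $Y$. By the second conjunct, the sets $\{y\in Y\mid(z_i,y)\models\theta\}$ increase strictly with $i$. Hence $Y$ is infinite and the $z_i$ are distinct.

For a model, take worlds $\mathbb N$, with $k=0$, and agents $a,z_i,x_i$ for $i\in\mathbb N$. Let $z_i$ satisfy only $c_i$, let $x_i$ satisfy only $f$, and let $a$ satisfy no variable. The friendships in world $j$ join each $z_i$ to $z_{i+1}$, $x_i$ and $a$, and join $x_i$ to $a$ when $j<i$. Let each $S_{z_i}$ be universal and every other $S_x$ be the identity. This is a KYF model in which $(z_i,j)\models\theta$ iff $j<i$, so $\mathsf G(\chi)$ holds. ∎

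## 4 Embedding Tiling Problems into Agent-Knowledge Logic

This section proves the following theorem.

**Theorem 4.1.** From a tiling system $\mathcal T$ one can compute $\varphi_{\mathcal T}\in\mathcal L(2,1)$ such that $\varphi_{\mathcal T}$ has a KYF model iff $\mathcal T$ tiles $\mathbb Z^2$. If $\mathcal T$ tiles a torus, then $\varphi_{\mathcal T}$ has a finite KYF model.

The agents $z_i$ will be the columns of the tiling. Each column has auxiliary friends, called *flags*, which are marked with tiles. The flags who are friends of $a$ describe one row, and those who are friends of $b$ describe an adjacent row. A step along $S_a$ preserves the first row, and a step along $S_b$ preserves the second.

**Definition 4.2.** Take $p\in\mathbf{Prop}_K$ and new variables $f_d\in\mathbf{Prop}_A$ for $d\in T$. Put
$$\alpha_d=\Diamond_A(f_d\land\Diamond_Aa),\qquad\beta_d=\Diamond_A(f_d\land\Diamond_Ab).$$
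Let $\varphi_{\mathcal T}=\mathsf G(\chi)$, where $\chi$ is the conjunction of the following formulas.

1. $\Diamond_Ab$.
2. $@_a\Box_K\Box_A(c\to\Diamond_Kk)\land @_b\Box_K\Box_A(c\to\Diamond_Kk)$.
3. $@_a\Diamond_Kp\land @_b\Diamond_K\neg p$.
4. $\neg(\alpha_d\land\alpha_e)\land\neg(\beta_d\land\beta_e)$, for all $d\ne e$.
5. $\big(p\to\bigvee_{(d,e)\in\mathit{Ver}}(\alpha_d\land\beta_e)\big)\land\big(\neg p\to\bigvee_{(d,e)\in\mathit{Ver}}(\beta_d\land\alpha_e)\big)$.
6. $c_i\land\alpha_d\to\Box_A\big(c_{i+1}\to\bigvee_{e:(d,e)\in\mathit{Hor}}\alpha_e\big)$, and the same with $\beta$ for $\alpha$, for all $i<3$ and $d\in T$.

**Lemma 4.3.** If $\varphi_{\mathcal T}$ has a KYF model, then $\mathcal T$ tiles $\mathbb N^2$.

*Proof.* Take the agents $z_i$ of Lemma 3.4 and put $Y=\bigcap_iS_{z_i}(k)$. Then $k\in Y$, and (1)–(6) hold at $(z_i,y)$ for all $i$ and all $y\in Y$.

First, $Y$ is closed under $S_a$ and $S_b$. Suppose that $y\in Y$ and $yS_ay'$. For every $i$ we have $aR_yz_i$, and so $aR_{y'}z_i$ by KYF. By (2), $(z_i,y')\models\Diamond_Kk$. Thus $y'\in Y$. The argument for $b$ is the same, starting from (1).

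For $y\in Y$, (4) and (5) give unique tiles $d=A(i,y)$ and $e=B(i,y)$ such that $(z_i,y)\models\alpha_d\land\beta_e$. We claim that
$$yS_ay'\Rightarrow A(i,y)=A(i,y'),\qquad yS_by'\Rightarrow B(i,y)=B(i,y').\tag{$*$}$$
Let $x$ be a flag witnessing $\alpha_d$ at $(z_i,y)$, and let $yS_ay'$. By KYF for $a$, the agent $x$ is a friend of $a$ at $y'$. Since $y,y'\in Y$, we have $yS_{z_i}y'$, so $x$ is also a friend of $z_i$ at $y'$. The truth of $f_d$ does not depend on the world. Hence $(z_i,y')\models\alpha_d$. The case of $b$ is identical.

By (3), we can choose $y_0,y_1,\ldots\in Y$ with
$$k\;S_a\;y_0\;S_b\;y_1\;S_a\;y_2\;S_b\cdots$$
such that $p$ holds at $y_j$ exactly when $j$ is even. Let $\tau(i,j)$ be $A(i,y_j)$ for even $j$ and $B(i,y_j)$ for odd $j$. The horizontal constraints follow from (6).

For even $j$, $(*)$ gives $\tau(i,j+1)=B(i,y_j)$. For odd $j$, it gives $\tau(i,j+1)=A(i,y_j)$. In both cases the vertical constraint follows from (5) at $(z_i,y_j)$. ∎

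**Lemma 4.4.** Let $I$ be $\mathbb Z$ or $\mathbb Z/6r\mathbb Z$. If $\mathcal T$ tiles $I^2$, then $\varphi_{\mathcal T}$ has a KYF model, which is finite when $I$ is finite.

*Proof.* Let $\tau$ be a tiling. The worlds are the elements of $I$, with $k=0$ and $p$ true at the even ones. The agents are $a$, $b$, $z_i$ and $x_{i,d}$, for $i\in I$ and $d\in T$. Let $z_i$ satisfy only $c_i$, let $x_{i,d}$ satisfy only $f_d$, and let $a,b$ satisfy no variable in $\mathbf{Prop}_A$.

Write $\mathrm{ev}(j)$ and $\mathrm{od}(j)$ for the even and the odd member of $\{j,j+1\}$. The friendships in world $j$ join

- $z_i$ to $z_{i+1}$, $a$, $b$ and every $x_{i,d}$;
- $a$ to every $x_{i,\tau(i,\mathrm{ev}(j))}$;
- $b$ to every $x_{i,\tau(i,\mathrm{od}(j))}$.

Let $jS_aj'$ iff $\mathrm{ev}(j)=\mathrm{ev}(j')$, and $jS_bj'$ iff $\mathrm{od}(j)=\mathrm{od}(j')$. Let $S_{z_i}$ be universal and $S_{x_{i,d}}$ the identity. Each agent's friend list is constant on her classes, so this is a KYF model.

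At $(z_i,j)$, the formula $\alpha_d$ holds iff $d=\tau(i,\mathrm{ev}(j))$, and $\beta_d$ holds iff $d=\tau(i,\mathrm{od}(j))$. This gives (4)–(6). Each class of $S_a$ or $S_b$ contains worlds of both parities, which gives (3). The universality of the $S_{z_i}$ gives (2). Finally, (1) and $\mathit{next}$ hold by construction. ∎

*Proof of Theorem 4.1.* Combine Lemmas 4.3 and 4.4, noting that a tiling of the torus of side $r$ lifts to the torus of side $6r$. ∎

Theorem 3.2(1) now follows. The KYF conditions and the truth conditions are first-order, so satisfiability is in $\Pi^0_1$. It is hard by (F1). Finite satisfiability is recursively enumerable, and it is undecidable by (F2). Hence finite validity is not recursively enumerable.

## 5 One Agent Nominal

The second agent nominal in Section 4 cannot be avoided.

**Theorem 5.1.** Satisfiability of $\mathcal L(1,\omega)$ over KYF models is decidable.

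Fix a formula $\varphi$ with no agent nominal other than $a$. Let $\Sigma$ be the least closed set containing $\varphi$ and $\Diamond_Aa$.

### 5.1 Charts and Certificates

A chart describes one agent across all worlds. Her types and her equivalence relation are $t$ and $S$, while $o$ and $E$ are those of $a$.

**Definition 5.2.** A *chart* is a tuple $(W,E,S,o,t)$, where $W$ is a non-empty countable set, $E$ and $S$ are equivalence relations on $W$, and $o,t$ map $W$ to types, subject to the following conditions.

- **(C1)** Each world nominal $k\in\Sigma$ lies in $o(y)$ for exactly one $y$, written $y_k$. These worlds are called *named*.
- **(C2)** The types $t(y)$ and $o(y)$ agree on $\mathbf{Prop}_K\cup\mathbf{Nom}_K$. All the types $t(y)$ agree on $\mathbf{Prop}_A\cup\{a\}$.
- **(C3)** $@_a\psi\in t(y)$ iff $\psi\in o(y)$, and $@_k\psi\in t(y)$ iff $\psi\in t(y_k)$.
- **(C4)** $\Diamond_K\psi\in t(y)$ iff $\psi\in t(y')$ for some $y'\in S(y)$.
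- **(C5)** The set $F=\{y\mid\Diamond_Aa\in t(y)\}$ is a union of $S$-classes and a union of $E$-classes. For $y\in F$, the types $t(y)$ and $o(y)$ are compatible.

A chart is *ordinary* if $a$ lies in no $t(y)$. It is a *root chart* if $a$ lies in every $t(y)$, $S=E$, $t=o$ and $F=\emptyset$.

**Definition 5.3.** A *link* on a chart is a pair $(t',U)$, where $t'$ maps $W$ to types, $U$ is a union of $S$-classes, and $t(y),t'(y)$ are compatible for all $y\in U$. Its *code* is the map
$$g(y)=\big(o(y),\,t(y),\,t'(y),\,\mathbf 1_U(y)\big),$$
and its *table* is $\{g[D]\mid D\text{ is an }E\text{-class}\}$. For a table $L$, we obtain $\bar L$ by exchanging the second and third components of every quadruple.

Tables are sets of sets of quadruples over fixed finite sets, so they range over a finite computable set.

**Definition 5.4.** A set $\Lambda$ of tables *supports* a chart if, whenever $\Diamond_A\psi\in t(y)$, one of the following holds:

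- $y\in F$ and $\psi\in o(y)$;
- some link $(t',U)$ with table in $\Lambda$ has $y\in U$ and $\psi\in t'(y)$.

The set $\Lambda$ is a *certificate* if both of the following hold.

1. For every $L\in\Lambda$, some ordinary chart supported by $\Lambda$ has a link with table $\bar L$.
2. Some root chart supported by $\Lambda$ has a world $y$ such that either $\varphi\in t(y)$, or $\varphi\in t'(y)$ for some link $(t',U)$ with table in $\Lambda$.

A table says nothing about how $S$ and $E$ intersect. Nevertheless, it is all that two charts must agree on in order to be joined. To see this, we enlarge the charts.

A *covering* of a chart is a countable set $W'$ with equivalence relations $E',S'$ and a surjection $\pi:W'\to W$. We require that $\pi$ maps each $E'$-class onto an $E$-class and each $S'$-class onto an $S$-class, and that each named world has exactly one preimage. If $S=E$, replacing $S'$ by $E'$ again gives a covering. We always make this replacement for root charts.

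**Lemma 5.5.** For any covering, $(W',E',S',o\pi,t\pi)$ is a chart of the same kind. Every link $(t',U)$ pulls back to a link $(t'\pi,\pi^{-1}U)$ with the same table. Consequently, coverings preserve the properties of charts required in Definition 5.4.

*Proof.* Conditions (C1)–(C3) hold because named worlds have unique preimages. Condition (C4) holds because $S'$-classes map onto $S$-classes. The preimage of a union of classes is a union of classes, which gives (C5) and the conditions on links. Finally, the images of the $E'$-classes are exactly the $E$-classes, so tables are unchanged. ∎

Call a quadruple *named* if its first component contains a world nominal. A link with code $g$ is *generic* if

- every unnamed quadruple that $g$ takes on an $E$-class is taken infinitely often on that class, and
- every member of its table without named quadruples is $g[D]$ for infinitely many $E$-classes $D$.

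**Lemma 5.6.**

1. Every chart has a covering under which all links pull back to generic links.
2. Suppose that two generic links, possibly on different charts, have tables $L$ and $\bar L$. Then some bijection between their sets of worlds maps $E$-classes onto $E$-classes and turns the first code into the second, with the second and third components exchanged.

*Proof.* (1) Take the triples $(y,i,j)\in W\times\omega\times\omega$ such that $i=0$ if $E(y)$ contains a named world, and $j=0$ if $y$ is named. Let $\pi$ be the first projection. Relate $(y,i,j)$ and $(y',i',j')$ by $E'$ if $yEy'$ and $i=i'$, and by $S'$ if $ySy'$. This is a covering. The index $j$ ensures the first genericity condition, and $i$ ensures the second.

(2) Exchange the components in the second code, so that both tables are $L$. A member of $L$ containing a named quadruple comes from exactly one class on each side, by (C1). Every other member comes from countably infinitely many classes on each side. Match the classes accordingly. In two matched classes, each quadruple that occurs does so once on each side if it is named, and countably infinitely often on each side otherwise. Match the worlds accordingly. ∎

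### 5.2 Model Existence and Decidability

**Lemma 5.7.** The formula $\varphi$ has a KYF model iff there is a certificate.

*Proof.* Suppose that $\varphi$ has a KYF model. By the Löwenheim–Skolem theorem, we may assume that it is countable. Each agent $x$ has a chart
$$(W_K,\,S_a,\,S_x,\,\operatorname{tp}(a,\cdot),\,\operatorname{tp}(x,\cdot)),$$
where (C5) follows from KYF and symmetry. It is a root chart if $x=a$, and is ordinary otherwise.

Each agent $x'$ gives a link $(\operatorname{tp}(x',\cdot),\{y\mid xR_yx'\})$ on this chart. Let $\Lambda$ consist of the tables of these links, for all $x$ and all $x'\ne a$. A witness of a $\Diamond_A$-formula is either $a$ or another agent, so $\Lambda$ supports all these charts. Exchanging $x$ and $x'$ turns $L$ into $\bar L$, which gives condition 1 of Definition 5.4. A point satisfying $\varphi$ gives condition 2.

Conversely, let $\Lambda$ be a certificate. By Lemmas 5.5 and 5.6(1), we may assume that all the links required in Definition 5.4, including those required for support, can be chosen generic. Let $(W,E,E,o,o)$ be the root chart. We build a tree whose nodes $u$ carry charts $(W,E,S_u,o,t_u)$, all with the same $W,E,o$, and all supported by $\Lambda$ through generic links. The root carries the root chart.

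At a node $u$, choose a generic link for each pair $(y,\Diamond_A\psi)$ that needs one for support. At the root, also choose the link in condition 2, if it is needed. For each chosen link $(t',U)$, with table $L$, condition 1 gives an ordinary chart having a generic link with table $\bar L$. Transport this chart to $W$ by Lemma 5.6(2), and give it to a new child $v$ of $u$. Put $U_v=U$. Then $t_v=t'$, and $(t_u,U_v)$ is a link on the chart of $v$. In particular, $U_v$ is a union of $S_u$-classes and a union of $S_v$-classes.

Now take the nodes as agents and $W$ as the set of worlds, with the relations $S_u$. Let $a$ name the root and $k$ name $y_k$, and read the variables off the types, as (C2) permits. Write $F_v$ for the set in (C5) of the chart of $v$. The friendships at a world $y$ join

- a non-root node $v$ to its parent when $y\in U_v$;
- a non-root node $v$ to the root when $y\in F_v$.

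Each of the sets $U_v,F_v$ is a union of classes for both agents concerned. Hence this is a KYF model.

We show by induction that $(u,y)\models\psi$ iff $\psi\in t_u(y)$, for all $\psi\in\Sigma$. The Boolean cases are immediate. The cases of atoms, $@$ and $\Diamond_K$ follow from (C1)–(C4), since the root has types $o$ and all other charts are ordinary. If $(u,y)\models\Diamond_A\theta$, then $\Diamond_A\theta\in t_u(y)$ because friends have compatible types. If $\Diamond_A\theta\in t_u(y)$, support provides a witness, which is the root or a child of $u$.

By condition 2, $\varphi$ holds of the root or of one of its children at some world. ∎

**Lemma 5.8.** It is decidable whether a given $\Lambda$ is a certificate.

*Proof.* Condition 2 and each instance of condition 1 assert that some countable structure $(W,E,S)$ satisfies an MSO sentence $\sigma$, which we can compute. Indeed, a map from $W$ to types is a finite tuple of subsets of $W$. In terms of such subsets, the conditions on charts and links are first-order, and so is the statement that a link has a given table.

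We show that it suffices to search among structures defined in a forest. Given a suitable chart, call a class of $E$ or $S$ *free* if it contains no named world. A *path* is a sequence
$$y_0\,Q_1\,y_1\cdots Q_l\,y_l\qquad(l\ge0)$$
in which the formal letters $Q_i\in\{E,S\}$ alternate and $y_{i-1},y_i$ lie in one free $Q_i$-class. Let $W'$ be the set of paths, and let $\pi$ send a path to its last world. For $Q\in\{E,S\}$, the classes of $Q'$ are

- the sets $\pi^{-1}(D)$, where $D$ is a $Q$-class that is not free;
- the sets $\{\rho\}\cup\{\rho\,Q\,y\mid y\in Q(\pi\rho)\}$, where $Q(\pi\rho)$ is free and $\rho$ does not end in a $Q$-step.

These sets partition $W'$, and each maps onto a $Q$-class. A named world ends only its path of length zero. Thus we have a covering, which satisfies $\sigma$ by Lemma 5.5.

The paths form a countable forest under one-step extension. For each $Q$ and $k$, mark the paths ending in a $Q$-step, and separately those whose last world lies in $Q(y_k)$. Two paths are $Q'$-related iff they share a mark of the latter kind for $Q$, or become equal after removing a final $Q$-step from each that has one. So $E'$ and $S'$ have fixed first-order definitions from the parent relation and finitely many marks. For condition 2, we use the definition of $E'$ for both relations.

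Every such forest is isomorphic to a subset of $\omega^{<\omega}$ with the induced parent relation. Hence $\sigma$ has a countable model iff $\omega^{<\omega}$ has a non-empty subset and marks for which the defined relations satisfy $\sigma$. This is an MSO statement about $\omega^{<\omega}$, and is decidable by (F4). ∎

*Proof of Theorem 5.1.* Test the finitely many candidates $\Lambda$ by Lemma 5.8, and apply Lemma 5.7. ∎

## 6 One Kind of Nominal

**Theorem 6.1.** Every formula $\varphi$ of $\mathcal L(\omega,0)$ or $\mathcal L(0,\omega)$ that has a KYF model has one of size $2^{O(|\varphi|^3)}$. Satisfiability over KYF models is NEXPTIME-hard for $\mathcal L(2,0)$ and for $\mathcal L(0,1)$.

For the first claim, fix a KYF model with $(x_0,w_0)\models\varphi$, and call its agents and worlds *real*. Without world nominals we build a finite tree of worlds, and without agent nominals a finite tree of agents. In each case, a node holds enough copies of the other kind of object to meet the needs of its descendants.

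### 6.1 No World Nominals

**Lemma 6.2.** The size bound holds for $\mathcal L(\omega,0)$.

*Proof.* Let $\Sigma$ be the least closed set containing $\varphi$, and $s=|\Sigma|$. Let $N$ be the set of real agents named in $\Sigma$, and call the others *unnamed*. The *sort* of an agent is the set of members of $\Sigma\cap(\mathbf{Prop}_A\cup\mathbf{Nom}_A)$ true of her. Put
$$\operatorname{Fr}(x,w)=\{\operatorname{tp}(x',w)\mid xR_wx'\}.$$

For each real world $w$, choose a set $P_w$ of at most $4^s$ unnamed agents with this property: if $xR_wx'$ and $x'$ is unnamed, then some $z\in P_w$ satisfies
$$\operatorname{tp}(z,w)=\operatorname{tp}(x',w)\quad\text{and}\quad\operatorname{tp}(x,w)\in\operatorname{Fr}(z,w).$$
One representative for each pair of types suffices. Put $q_0=3$ and $q_r=4^sq_{r-1}+s+2$.

*Nodes.* A node $y$ of rank $r$ carries a real world $w_y$, a finite set $X_y\supseteq N$, and a map $h_y:X_y\to W_A$. This map fixes $N$, sends all other elements to unnamed agents, and takes each value in $P_{w_y}$ at least $q_r$ times. Each node other than the root also has an *owner* in $X_y$. Write $t_y(u)=\operatorname{tp}(h_y(u),w_y)$. Distinct $u,v\in X_y$ are *adjacent at $y$* if

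- one of them is the owner and $h_y(u)R_{w_y}h_y(v)$, or
- neither is the owner, $t_y(v)\in\operatorname{Fr}(h_y(u),w_y)$, and $t_y(u)\in\operatorname{Fr}(h_y(v),w_y)$.

This definition has two consequences.

**(a)** If $v$ is adjacent to $u$, then $t_y(v)\in\operatorname{Fr}(h_y(u),w_y)$.

**(b)** Suppose that $u$ is not the owner and $h_y(u)R_{w_y}x'$. If $x'\in N$, then $x'$ is adjacent to $u$. Otherwise $u$ has at least $q_r-2$ neighbours of type $\operatorname{tp}(x',w_y)$.

For the last assertion, take the preimages of the representative in $P_{w_y}$, omitting $u$ and the owner.

*Construction.* The root has rank $s$ and real world $w_0$. Its set consists of $N$ and $q_s$ fresh preimages of each unnamed agent in $P_{w_0}\cup\{x_0\}$.

A node $y$ of rank $r>0$ gets a child $y'$ of rank $r-1$ for each non-owner $u\in X_y$ and each $\Diamond_K\psi\in t_y(u)$. The owner of $y'$ is $u$. Put $x=h_y(u)$, and choose $w_{y'}\in S_x(w_y)$ with $(x,w_{y'})\models\psi$. Let $B$ be the set of neighbours of $u$ at $y$. By KYF, we can put
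$$\hat B=R_{w_y}(x)=R_{w_{y'}}(x).$$

By (a) and (b), $B\cap N=\hat B\cap N$. Moreover, $B\setminus N$ and $\hat B\setminus N$ exhibit the same sorts, and each of these occurs at least $4^sq_{r-1}+s$ times in $B$. Here the sort of $v\in B$ is that of $h_y(v)$. So there is a sort-preserving map $h_{y'}:B\to\hat B$ that takes each value in $P_{w_{y'}}\cap\hat B$ at least $q_{r-1}$ times, and whose image contains a witness for each $\Diamond_A$-formula in $\operatorname{tp}(x,w_{y'})$.

Extend $h_{y'}$ by the identity on $N$, by $u\mapsto x$, and by $q_{r-1}$ fresh preimages of each member of $P_{w_{y'}}\setminus\hat B$. Let $X_{y'}$ be its domain. The elements mapped into $\hat B$ are exactly those of $B$. Therefore:

**(c)** The owner of $y'$ has the same neighbours at $y'$ as at $y$.

*The model.* The worlds are the nodes, the agents are the elements of $\bigcup_yX_y$, and friendship at $y$ is adjacency at $y$. An $S_u$-class consists of a node not owned by $u$ together with its children owned by $u$. By (c), this is a KYF model. Agents inherit their sorts, which the construction preserves, and $y$ inherits the variables of $w_y$.

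Let $y$ have rank $r$, let $u\in X_y$, and let $\psi\in\Sigma$ have $\Diamond_K$-depth at most $r$. We show by induction on $\psi$ that $(u,y)\models\psi$ iff $\psi\in t_y(u)$. The cases of atoms, Boolean operators and $@_a$ are immediate.

For $\Diamond_A$, the left-to-right direction follows from (a). The other direction follows from (b) for non-owners, and from the choice of $h_y$ for the owner.

For $\Diamond_K$, the $S_u$-class of $y$ consists of a node $y^*$ of rank at least $r\ge1$ and its children owned by $u$. All these nodes have rank at least $r-1$. They map $u$ to one real agent $x$, and their real worlds lie in one $S_x$-class. This gives the left-to-right direction. For the converse, $t_y(u)$ and $t_{y^*}(u)$ have the same $\Diamond_K$-formulas, and the children of $y^*$ provide the witnesses.

Thus $\varphi$ holds at the root, of a preimage of $x_0$. Both $q_s$ and every $|X_y|$ are $2^{O(s^2)}$. The tree has height at most $s$, so the model has size $2^{O(s^3)}$. ∎

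### 6.2 No Agent Nominals

**Lemma 6.3.** The size bound holds for $\mathcal L(0,\omega)$.

*Proof.* By conjoining a fresh world nominal, we may assume that $\varphi$ names $w_0$. Let $\Sigma$ be the least closed set containing $\varphi$ and $\Diamond_Kk$ for each nominal $k$ of $\varphi$. Put $s=|\Sigma|$, and let $N$ be the set of real worlds named in $\Sigma$.

A type is *named* if it contains some $k$, and *anchored* if it contains some $\Diamond_Kk$. The *types of* a real agent $x$ are the types $\operatorname{tp}(x,w)$. Whenever $\operatorname{tp}(x,w)$ is not anchored, choose a set $Q(x,w)$ of at most $s+1$ types that $x$ has in $S_x(w)$. We require it to contain $\operatorname{tp}(x,w)$ and, for each $\Diamond_K\psi\in\operatorname{tp}(x,w)$, a type containing $\psi$. Call these sets the *patterns* of $x$. There are at most $2^{s(s+1)}$ of them. Put $q_0=2^s$ and $q_r=2^sq_{r-1}+1$.

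*Nodes.* A node $u$ of rank $r$ carries a real agent $x_u$, a finite set $Y_u\supseteq N$, and a map $t_u$ from $Y_u$ to the types of $x_u$. This map equals $\operatorname{tp}(x_u,\cdot)$ on $N$ and has unnamed values elsewhere. The set $Y_u$ is partitioned into *cells*, and the following conditions hold.

**(a)** The sets $\{y\mid\Diamond_Kk\in t_u(y)\}$ are cells, called *anchored*. The set of types on any other cell is a pattern of $x_u$.

**(b)** Each anchored unnamed type of $x_u$ labels at least $q_r$ elements. Each pattern of $x_u$ is the set of types of at least $q_r$ cells.

The sets displayed in (a) are automatically equal or disjoint, as the classes $S_{x_u}(k)$ are. Attach a real class $\hat C$ to each cell $C$: take $S_{x_u}(k)$ for the anchored cell of $k$, and $S_{x_u}(w)$ for a cell with pattern $Q(x_u,w)$. All types on $C$ occur in $\hat C$, and they include witnesses for its $\Diamond_K$-formulas. Hence:

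**(c)** $\Diamond_K\psi\in t_u(y)$ iff $\psi\in t_u(y')$ for some $y'$ in the cell of $y$.

*Construction.* The root has rank $s$ and real agent $x_0$. Its set consists of $N$ and enough fresh elements to meet (b).

A node $u$ of rank $r>0$ gets a child $v$ of rank $r-1$ for each $y\in Y_u$ and each $\Diamond_A\psi\in t_u(y)$. Put $x=x_u$, and let $C$ be the cell of $y$. Choose $w^*\in\hat C$ with $\operatorname{tp}(x,w^*)=t_u(y)$, and a friend $x_v$ of $x$ at $w^*$ with $(x_v,w^*)\models\psi$. By KYF,
$$\hat U=\{w\mid xR_wx_v\}$$
is a union of $S_x$-classes and a union of $S_{x_v}$-classes.

We define a union of cells $U_v\subseteq Y_u$ and a map $g:U_v\to\hat U$ that preserves types, in the sense that $\operatorname{tp}(x,g(y'))=t_u(y')$. Put into $U_v$ the cell $C$ and every anchored cell whose real class lies in $\hat U$. Set $g(y)=w^*$. Next, for each unnamed type that $x_v$ has in $\hat U$, choose a world $w\in\hat U$ where she has it, and proceed as follows.

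- If $\operatorname{tp}(x,w)$ is anchored, send $q_{r-1}$ unused elements of that type to $w$. They already lie in $U_v$.
- Otherwise, add to $U_v$ another $q_{r-1}$ cells with pattern $Q(x,w)$. Map each into $S_x(w)$, preserving types, with $w$ in its image.

Condition (b) provides enough elements and cells. Map all remaining elements of $U_v$ into the real classes of their cells, preserving types. Then $U_v\cap N=\hat U\cap N$, and $g$ fixes this set.

Put $t_v(y')=\operatorname{tp}(x_v,g(y'))$ on $U_v$, and $t_v=\operatorname{tp}(x_v,\cdot)$ on $N$. Every unnamed type that $x_v$ has in $\hat U$ now labels at least $q_{r-1}\ge2^s$ elements of $U_v$.

We next form the cells of $v$. For each unanchored type of $x_v$ in $\hat U$, choose $w\in\hat U$ where she has it. Open a cell containing one unused element of $U_v$ for each type in $Q(x_v,w)$. This is possible because $S_{x_v}(w)\subseteq\hat U$ and at most $2^s$ cells are opened. Put each remaining element of unanchored type into the cell opened for its type.

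To complete $Y_v$, add to $U_v\cup N$ another $q_{r-1}$ cells of fresh elements for each pattern of $x_v$, with one element per type. Also add $q_{r-1}$ fresh elements for each anchored unnamed type of $x_v$ that she does not have in $\hat U$. Define the anchored cells by (a). Then (a) and (b) hold for $v$.

The set $U_v$ is also a union of cells of $v$. Only the anchored cells need checking. If $k\in\hat U$, then $S_{x_v}(k)\subseteq\hat U$, so the cell of $k$ received no element outside $U_v$. If $k\notin\hat U$, then $S_{x_v}(k)$ is disjoint from $\hat U$, so this cell is disjoint from $U_v$.

*The model.* The agents are the nodes, and the worlds are the elements of $\bigcup_uY_u$. The $S_u$-classes are the cells of $u$ and the singletons outside $Y_u$. A non-root node $v$ and its parent are friends exactly at the worlds in $U_v$, and there are no other friendships. This is a KYF model. The worlds inherit their variables and nominals from their types, consistently because $g$ preserves types.

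Let $u$ have rank $r$, let $y\in Y_u$, and let $\psi\in\Sigma$ have $\Diamond_A$-depth at most $r$. Induction on $\psi$ shows that $(u,y)\models\psi$ iff $\psi\in t_u(y)$. For $@_k$, use $t_u(k)=\operatorname{tp}(x_u,k)$. For $\Diamond_K$, use (c). For $\Diamond_A$, every friend $u'$ of $u$ at $y$ has rank at least $r-1$, has $y\in Y_{u'}$, and has a type there compatible with $t_u(y)$. The children of $u$ provide the witnesses.

Thus $\varphi$ holds of the root at $w_0$. Every $|Y_u|$ is $2^{O(s^2)}$ and the height is at most $s$, so the size is $2^{O(s^3)}$. ∎

### 6.3 Lower Bounds

**Lemma 6.4.** Satisfiability over KYF models is NEXPTIME-hard for $\mathcal L(2,0)$ and for $\mathcal L(0,1)$.

*Proof.* We reduce from (F3), treating both languages together. The operator $\boxdot$ moves between *nodes*, and $\mathsf M$ ranges over the *members* of a node, as follows.

| | $\mathcal L(2,0)$ | $\mathcal L(0,1)$ |
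|---|---|---|
| nodes | worlds $y$ | agents $x$, at the world $k$ |
| members | $R_y(a)$ | $S_x(k)$ |
| $\boxdot\psi$ | $@_a\Box_K@_b\Box_K\psi$ | $\Box_A\psi$ |
| $\mathsf M\psi$ | $@_a\Box_A\psi$ | $\Box_K\psi$ |
| $\gamma$ | $@_a\Box_A\Diamond_Ab\land @_b\Box_A\Diamond_Aa$ | $k\land\Box_K\Box_A\Diamond_Kk$ |

Put $h=2\ell$. The formula $\Gamma=\bigwedge_{i\le h}\boxdot^i\gamma$ forces all nodes within $h$ steps to have the same members.

In the first language, $\gamma$ says that $a$ and $b$ have the same friends. In a step $yS_ay'S_by''$, the world $y'$ is also one step from $y$, by reflexivity. Hence
$$R_y(a)=R_{y'}(a)=R_{y'}(b)=R_{y''}(b)=R_{y''}(a).$$
In the second language, suppose that $xR_kx'$ and both agents satisfy $\gamma$. They are friends throughout $S_x(k)$, so $S_x(k)\subseteq S_{x'}(k)$. The reverse inclusion holds by symmetry.

Take node variables $\lambda_0,\dots,\lambda_h,u_1,\dots,u_h$, and member variables $v_1,\dots,v_h$ and $p_d$ for $d\in T$. The $u_i$ and the $v_i$ each encode a position on the torus. There are Boolean formulas $\mathit{same}$, $\mathit{right}$ and $\mathit{up}$ of polynomial size saying that the member's position is equal to, just right of, or just above the node's position. Let $\mathit{init}_d$ say that the initial condition permits $d$ at the node's position. Define
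$$\begin{aligned}
\delta_i={}&\neg\boxdot\neg(\lambda_{i+1}\land u_{i+1})\land\neg\boxdot\neg(\lambda_{i+1}\land\neg u_{i+1})\\
&\land\bigwedge_{1\le j\le i}\big((u_j\to\boxdot(\lambda_{i+1}\to u_j))\land(\neg u_j\to\boxdot(\lambda_{i+1}\to\neg u_j))\big),\\
\eta_d={}&(\mathit{same}\to p_d)\land\Big(\mathit{right}\to\bigvee_{e:(d,e)\in\mathit{Hor}}p_e\Big)\land\Big(\mathit{up}\to\bigvee_{e:(d,e)\in\mathit{Ver}}p_e\Big),\\
\theta={}&\neg\mathsf M\neg\mathit{same}\land\mathsf M\bigwedge_{d\ne e}\neg(p_d\land p_e)\land\bigvee_d(\mathit{init}_d\land\mathsf M\eta_d).
\end{aligned}$$
The reduction outputs
$$\Gamma\land\lambda_0\land\bigwedge_{i<h}\boxdot^i(\lambda_i\to\delta_i)\land\boxdot^h(\lambda_h\to\theta).$$

In a KYF model of this formula, every position is encoded by a node reached in $h$ steps and satisfying $\theta$. Choose such a node, and put at that position a tile $d$ whose disjunct in $\theta$ is true. The common set of members contains an element with that position, and $p_d$ is its only tile variable. The formulas $\eta_d$ and $\mathit{init}_d$ therefore give all the tiling constraints.

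Conversely, given a tiling, take its positions as members, labelled with their coordinates and tiles. Take the binary strings $\sigma$ of length at most $h$ as nodes, with $\lambda_i$ marking length $i$ and the $u_j$ giving the bits.

For $\mathcal L(0,1)$, join each string to its one-bit extensions in every world, and make every $S_x$ universal. Let $k$ name any position.

For $\mathcal L(2,0)$, add agents $a,b$ and join both to all members in every world. Add an unlabelled world $\sigma^*$ for each $\sigma$ of length less than $h$. Let the sets $\{\sigma,\sigma^*\}$ be $S_a$-classes and the sets $\{\sigma^*,\sigma0,\sigma1\}$ be $S_b$-classes. All other classes are singletons.

In both models friendship does not depend on the world, so KYF holds. The only strings of length $|\sigma|+1$ one step from $\sigma$ are $\sigma0$ and $\sigma1$. Hence the formula holds at the empty string. ∎

Lemmas 6.2–6.4 prove Theorem 6.1. Guessing and checking a model of the stated size gives the NEXPTIME upper bound, which completes the proof of Theorem 3.2.

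## 7 Future Work and Perspective

### 7.1 Complexity

Theorem 3.2 settles decidability and the finite model property for every $\mathcal L(m,n)$ over KYF models, but it does not give every exact complexity. For $\mathcal L(1,\omega)$, we have NEXPTIME-hardness and an algorithm based on Rabin's theorem. We have also not tried to optimize the NEXPTIME bound for $\mathcal L(0,0)$ and $\mathcal L(1,0)$.

### 7.2 Followers

Nishimura [13] also suggests reading $R_y$ as the directed relation of seeing someone's posts. Our reduction needs symmetry, since an agent enters the list of $a$ merely by satisfying $\Diamond_Aa$. We do not know whether the full language is decidable when the relation is directed and each agent knows only whom she follows.

### 7.3 Proof Systems

Validity over KYF models is recursively enumerable, and a natural complete calculus would be useful. By Theorem 3.2(1), no effective sound and complete tableau calculus for the full language can always terminate. For validity over finite KYF models, the full language has no effective sound and complete calculus at all.

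## References

[1] P. Balbiani & S. Fernández González (2020): *Indexed Frames and Hybrid Logics*. Advances in Modal Logic 13.

[2] A. Baltag, Z. Christoff, R. K. Rendsvig & S. Smets (2019): *Dynamic Epistemic Logics of Diffusion and Prediction in Social Networks*. Studia Logica 107.

[3] R. Berger (1966): *The Undecidability of the Domino Problem*. Memoirs of the American Mathematical Society 66.

[4] P. Blackburn & J. Seligman (1995): *Hybrid Languages*. Journal of Logic, Language and Information 4, pp. 251–272.

[5] E. Börger, E. Grädel & Y. Gurevich (1997): *The Classical Decision Problem*. Springer.

[6] S. Fernández González (2022): *Change in Social Networks: Some Dynamic Extensions of Social Epistemic Logic*. Journal of Logic and Computation 32.

[7] D. M. Gabbay, A. Kurucz, F. Wolter & M. Zakharyaschev (2003): *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier.

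[8] E. Grädel, M. Otto & E. Rosen (1997): *Two-Variable Logic with Counting Is Decidable*. Proceedings of LICS 1997, pp. 306–317.

[9] Y. Gurevich & I. Koryakov (1972): *Remarks on Berger's Paper on the Domino Problem*. Siberian Mathematical Journal 13, pp. 319–321.

[10] J. Y. Halpern & Y. Moses (1992): *A Guide to Completeness and Complexity for Modal Logics of Knowledge and Belief*. Artificial Intelligence 54, pp. 319–379.

[11] D. Li, S. Ghosh, F. Liu & Y. Tu (2023): *A Simple Logic of the Hide and Seek Game*. Studia Logica 111, pp. 821–853.

[12] M. Marx (1999): *Complexity of Products of Modal Logics*. Journal of Logic and Computation 9, pp. 197–214.

[13] Y. Nishimura (2024): *Agent-Knowledge Logic for Alternative Epistemic Logic*. Non-Classical Logics 2024, EPTCS. arXiv:2405.13398.

[14] M. O. Rabin (1969): *Decidability of Second-Order Theories and Automata on Infinite Trees*. Transactions of the American Mathematical Society 141, pp. 1–35.

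[15] K. Sano (2017): *Axiomatizing Epistemic Logic of Friendship via Tree Sequent Calculus*. Proceedings of LORI 2017. arXiv:1704.07149.

[16] J. Seligman, F. Liu & P. Girard (2011): *Logic in the Community*. Proceedings of ICLA 2011, pp. 178–188.

[17] J. Seligman, F. Liu & P. Girard (2013): *Facebook and the Epistemic Logic of Friendship*. Proceedings of TARK 2013, pp. 229–238.
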